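# Nearly optimal subgradient complexity for the split feasibility problem with level functions generated by a dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxed projection methods for the split feasibility problem use only values and subgradients of the level functions. For arbitrary Lipschitz level functions in high dimension, no such method can guarantee an error below order $K^{-1/2}$ after $K$ calls. We suppose that each level function is Lipschitz on a Euclidean space and is an unknown nonnegative combination of $m$ known convex Lipschitz functions. Given bounds on the Lipschitz constants, the operator norm and the search radius, we construct a randomized projection method with expected error of order $\sqrt{\log(mK)\log K}/K$. For $m\ge K^{36}$, we show that the worst-case optimal error is $\min\{\sqrt{\log m}/K,\,K^{-1/2}\}$, up to a factor of order $\sqrt{\log K}$. As an application, the rate $1/K$ is attained up to logarithms for all Lipschitz sums of sparse convex ridge functions, including total variation on an unknown weighted graph. The bounds count oracle calls and operator products, not arithmetic operations.

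## 1. Introduction

Let $H_1=\mathbb R^N$ and $H_2=\mathbb R^M$, and let $A:H_1\to H_2$ be linear. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem **(SFP)** of Censor and Elfving [4] is to

$$\text{find } x^*\in C \text{ with } Ax^*\in Q. \tag{1.1}$$

Byrne's CQ-algorithm [3] solves it using exact projections onto both sets. These may be unavailable when

$$C=\{x:c(x)\le0\},\qquad Q=\{y:q(y)\le0\} \tag{1.2}$$

for convex functions $c$ and $q$. Following Fukushima [8], Yang [21] replaced $C$ and $Q$ by half-spaces $C_k$ and $Q_k$, obtained by linearizing $c$ and $q$ at the current point. Linesearch versions were given by Qu and Xiu [17] and by Gibali et al. [9]. To reduce the cost further, Suantai et al. [19] studied the following scheme, where $F_k(x)=\frac12\|(I-P_{Q_k})Ax\|^2$.

**Algorithm 1.1.** Choose $\alpha_k$ by a linesearch that tests both steps, and set

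$$y_k=P_{C_k}(x_k-\alpha_k\nabla F_k(x_k)),\qquad x_{k+1}=P_{C_k}(y_k-\alpha_k\nabla F_k(y_k)).$$

They proved weak convergence and reported faster recovery of signals under an $\ell_1$ constraint. This raises the question of how fast a relaxed method can be for constraints of that kind.

All relaxed methods access $c$ and $q$ through an *oracle* that returns a value and a subgradient at a chosen point. We measure their progress by

$$\operatorname{res}(x)=c(x)_++q(Ax)_+,\qquad t_+=\max\{t,0\}.$$

For arbitrary Lipschitz functions in high dimension, the best possible residual after $K$ calls has order $K^{-1/2}$, by Nemirovski and Yudin [13]. The methods of Nesterov [14] and Nemirovski [12] reach $1/K$ for $\ell_1$-type functions, but they need an explicit representation of the function. Dong et al. [6] exploit a sum of low-dimensional terms, using a separate oracle for each term. Randomized smoothing is used in [5, 7] to save parallel rounds of calls, whereas our concern is the total number. Recently, Bullins et al. [2] obtained nearly $1/K$ from the geometry of the domain, for instance on an $\ell_1$ ball. Here the domain is a Euclidean ball.

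We show that the explicit representation can be dispensed with. It suffices to know a list, which may be very long, of the terms that *might* occur. Fix $x_0\in H_1$ and $R>0$, and suppose that we know bounds

$$\alpha\ge\|A\|,\qquad G\ge\max\{\operatorname{Lip}(c),\ \alpha\operatorname{Lip}(q)\}, \tag{1.3}$$

where $\alpha,G>0$ and the Lipschitz constants are global. Our results are as follows.

1. Let each of $c,q$ be an affine function plus an unknown nonnegative combination of at most $m$ known convex Lipschitz functions. For $K\ge3$, a randomized method with $K+1$ calls to each oracle and $O(K)$ products with $A$ and $A^*$ returns $\bar x$ such that
$$\mathbb E\operatorname{res}(\bar x)\le\min_{\|x-x_0\|\le R}\operatorname{res}(x)+300\sqrt{\log(mK)\log K}\,\frac{GR}{K} \tag{1.4}$$
(Theorem 3.5). The terms may depend on any number of variables, and the weights are restricted only by (1.3).

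2. For $m\ge K^{36}$ and a suitable list of terms, every randomized method with $K$ calls has worst-case error at least a constant times $GR\min\{\sqrt{\log m/\log K}/K,\ K^{-1/2}\}$ (Theorem 3.6). Thus the dependence on both $m$ and $K$ is sharp, apart from powers of $\log K$.

3. For Lipschitz sums of convex ridge functions that each involve at most $\omega$ variables, no list has to be supplied. The error is $O(\sqrt{\omega\log(Kd)\log K}\,GR/K)$, where $d=\max\{N,M\}$ (Theorem 4.1).

The method replaces the linearization of a level function by the simplest model that agrees with the earlier answers. The main estimate is that the squared errors of the predicted subgradients have expected *sum* $O(\log(mK)\log K)$, whatever query points are chosen in the ball.

Several ingredients are borrowed. Using predictions inside a two-step projection method follows Rakhlin and Sridharan [18]. Learning a model during the optimization appears, for Hessians, in Jiang and Mokhtari [10]. Logarithmic loss bounds for weights in an $\ell_1$ ball are due to Kivinen and Warmuth [11]. Our weights are constrained only through a Lipschitz constant. To handle this we use an extremal argument in the manner of Bang [1], which yields an inequality of the type found in Pisier's factorization theory [15]. The lower bound combines the maximum function of [13] with a hidden chain, as in Woodworth and Srebro [20].

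## 2. Preliminaries

Let $H$ be a Euclidean space, $\mathbb B$ its closed unit ball, and $P_U$ the projection onto a nonempty closed convex set $U$. Logarithms are natural. We fix an integer $K\ge3$, an upper bound $m\ge1$ for the number of terms, and

$$\Lambda=\log(mK)\log K>1.2,\qquad p=1+\frac1{\log(mK)}\in(1,2),\qquad \delta=\frac1{K\sqrt d}.$$

We need the following definitions.

(1) For a convex Lipschitz function $\phi$, put $\phi^\infty(v)=\lim_{t\to\infty}\phi(tv)/t$ and

$$\rho_\phi(v)=\phi^\infty(v)+\phi^\infty(-v).$$

This is a seminorm with $\rho_\phi(v)\le2\operatorname{Lip}(\phi)\|v\|$. It is additive in $\phi$ and vanishes exactly when $\phi$ is affine. Every subgradient $g$ of $\phi$ satisfies $\langle g,v\rangle\le\phi^\infty(v)$. Hence any two subgradients, taken at any two points, satisfy

$$|\langle g-g',v\rangle|\le\rho_\phi(v). \tag{2.1}$$

(2) A *dictionary* is a family $\Phi=\{\phi_j\}$ of at most $m$ convex Lipschitz functions. We write $\operatorname{cone}(\Phi)$ for the set of functions $\ell+\sum_jw_j\phi_j$ with $\ell$ affine and $w\ge0$. By discarding affine members and rescaling the others, we may assume that $\rho_j:=\rho_{\phi_j}$ has maximum $1$ on $\mathbb B$.

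(3) For weight vectors, define

$$\|w\|_\Phi=\max_{v\in\mathbb B}\sum_j|w_j|\rho_j(v),\qquad W=\{w\ge0:\|w\|_\Phi\le3\}.$$

This norm is monotone in $|w|$ and dominates $\max_j|w_j|$. For $w\in W$, let $w^p=(w_j^p)_j$ and

$$\Psi(w)=\tfrac12\|w^p\|_\Phi^2=\max_{v\in H}\Big\{\sum_jw_j^p\rho_j(v)-\tfrac12\|v\|^2\Big\}. \tag{2.2}$$

The function $\Psi$ is continuous and convex. Since $w^p\le3w$ on $W$, we have $\|w^p\|_\Phi\le9$ and $0\le\Psi\le81/2$.

(4) The dictionary *fits* a convex $1$-Lipschitz function $f$ if there are $w^*\in W$ and an affine $\ell$ such that $\tilde f=\ell+\sum_jw_j^*\phi_j$ satisfies

$$|f-\tilde f|\le\gamma:=(Kd)^{-11}\quad\text{on }2\mathbb B.$$

By (1), $\Phi$ fits every $1$-Lipschitz member of $\operatorname{cone}(\Phi)$, with $\tilde f=f$ and $\|w^*\|_\Phi\le2$.

(5) Let $\dim H\le d$ and let $\xi$ be uniform on the cube $[-\delta,\delta]^{\dim H}$, so that $\|\xi\|\le1/K$. For a convex Lipschitz $f$, put $f^\delta(x)=\mathbb Ef(x+\xi)$. Since $f$ is differentiable almost everywhere, $f^\delta$ is convex and differentiable, with $\nabla f^\delta(x)=\mathbb E\nabla f(x+\xi)$.

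The first lemma is standard; see [12, 18].

**Lemma 2.1.** *Let $\eta>0$, $u=P_U(z-\eta\hat h)$ and $z^+=P_U(z-\eta h)$. Then $\|u-z^+\|\le\eta\|h-\hat h\|$, and for every $v\in U$,*

$$2\eta\langle h,u-v\rangle\le\|z-v\|^2-\|z^+-v\|^2-\|u-z\|^2+\eta^2\|h-\hat h\|^2.$$

*Proof.* The first claim is the nonexpansiveness of $P_U$. For the second, add the inequalities

$$\begin{aligned}
2\eta\langle h,z^+-v\rangle&\le\|z-v\|^2-\|z^+-v\|^2-\|z-z^+\|^2,\\
2\eta\langle\hat h,u-z^+\rangle&\le\|z-z^+\|^2-\|u-z\|^2-\|u-z^+\|^2,\\
2\eta\langle h-\hat h,u-z^+\rangle&\le\eta^2\|h-\hat h\|^2+\|u-z^+\|^2.
\end{aligned}$$

The first two come from the variational characterization of the projection. $\square$

**Lemma 2.2.** *For $f,\tilde f$ as in (4), $\xi$ as in (5) and $x\in\mathbb B$,*

$$\mathbb E\|\nabla f(x+\xi)-\nabla\tilde f(x+\xi)\|\le3K^{-5}.$$

*Proof.* Fix all coordinates but one, and let $\varphi,\tilde\varphi$ be the resulting functions of one variable. Put $s=\sqrt{\gamma\delta}$. All points used below lie in $2\mathbb B$. Bounding derivatives by difference quotients gives, almost everywhere,

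$$|\varphi'(t)-\tilde\varphi'(t)|\le\frac{\varphi(t+s)-2\varphi(t)+\varphi(t-s)}s+\frac{2\gamma}s.$$

The second difference is nonnegative, and its integral over $\mathbb R$ is $s^2(\varphi'(\infty)-\varphi'(-\infty))\le2s^2$. The mean of the right side over an interval of length $2\delta$ is therefore at most $s/\delta+2\gamma/s=3\sqrt{\gamma/\delta}$. Summing over the coordinates gives the bound $3d\sqrt{\gamma/\delta}\le3K^{-5}$. $\square$

## 3. Main results

We first normalize the problem. Replace $c$, $q$ and $A$ by

$$\frac{c(x_0+R\,\cdot)}{GR},\qquad\frac{q(Ax_0+\alpha R\,\cdot)}{GR},\qquad\frac A\alpha, \tag{3.1}$$

and change variables in the dictionaries accordingly. Then $x_0=0$, $R=1$, $\|A\|\le1$, and both functions are $1$-Lipschitz.

We next define the models. Let $f$ stand for $c$ or $q$, with dictionary $\Phi$. Suppose that the oracle returns subgradients $g_0,g_1,\dots$ at points $\tilde x_0,\tilde x_1,\dots$ where all $\phi_j$ are differentiable. Put

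$$S_kw=\sum_jw_j\big(\nabla\phi_j(\tilde x_k)-\nabla\phi_j(\tilde x_0)\big),$$

$$W_k=\{w\in W:\|g_l-g_0-S_lw\|\le1/K\text{ for }1\le l<k\}.$$

Let $w^{(k)}$ be the minimizer of $\Psi$ on $W_k$ of least Euclidean norm, or $0$ if $W_k$ is empty. The $k$-th *model* and its *prediction error* are

$$\hat f_k(x)=\langle g_0,x\rangle+\sum_jw^{(k)}_j\big(\phi_j(x)-\langle\nabla\phi_j(\tilde x_0),x\rangle\big),\qquad e_k^f=g_k-\nabla\hat f_k(\tilde x_k). \tag{3.2}$$

The model is convex and uses only the answers before the $k$-th one.

Finally, for $u=(x,y)\in H_1\times H_2$, set

$$\Theta(u)=(c(x),\,q(y),\,Ax-y),\qquad U=\mathbb B\times\mathbb B,\qquad D=[0,1]\times[0,1]\times\mathbb B.$$

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-\delta,\delta]^{N+M}$.

**Algorithm 3.1.** Put $\eta=1/(60\sqrt\Lambda)$, $\sigma=1/(9\eta)$, $z_1=0\in U$ and $\tau_1=0\in D$. Call the oracles at $\tilde u_0=\xi_0$. For $k=1,\dots,K$, form the models $\hat c_k,\hat q_k$ and compute

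$$\pi_k=(\lambda_k,\nu_k,\zeta_k)=P_D(\tau_k+\sigma\Theta(\tilde u_{k-1})). \tag{3.3}$$

Define

$$F_k(x,y)=\lambda_k\hat c_k^\delta(x)+\nu_k\hat q_k^\delta(y)+\langle A^*\zeta_k,x\rangle-\langle\zeta_k,y\rangle,$$

and let $u_k=(x_k,y_k)$ minimize $F_k(u)+\|u-z_k\|^2/(2\eta)$ on $U$. Equivalently,

$$u_k=P_U(z_k-\eta\nabla F_k(u_k)). \tag{3.4}$$

Call the oracles at $\tilde u_k=u_k+\xi_k$, put $e_k=(\lambda_ke_k^c,\nu_ke_k^q)$, and update

$$z_{k+1}=P_U\big(z_k-\eta(\nabla F_k(u_k)+e_k)\big),\qquad\tau_{k+1}=P_D(\tau_k+\sigma\Theta(\tilde u_k)). \tag{3.5}$$

Return $\bar x=\frac1K\sum_{k=1}^Kx_k$.

Step (3.4) makes no oracle call. Because of the perturbations, all functions involved are almost surely differentiable at all query points.

The analysis rests on the next two lemmas. They require nothing of the $\rho_j$ beyond being normalized seminorms.

**Lemma 3.2.** *Let $b\ge0$, and let $x$ maximize $\sum_jb_j\rho_j(x)-\frac12\|x\|^2$. For every index set $J$ and every $v\in\mathbb B$,*

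$$\Big(\sum_{j\in J}b_j\rho_j(v)\Big)^2\le2\sum_{j\in J}b_j\rho_j(x). \tag{3.6}$$

*Proof.* For $\beta\ge0$, the triangle inequality gives

$$\tfrac12\rho_j(x+\beta v)+\tfrac12\rho_j(x-\beta v)\ge\max\{\rho_j(x),\,\beta\rho_j(v)\}.$$

Compare the maximum value with the average of the values at $x\pm\beta v$. Using the second lower bound for $j\in J$ and the first for $j\notin J$, we obtain

$$\sum_{j\in J}b_j\big(\beta\rho_j(v)-\rho_j(x)\big)\le\beta^2/2.$$

Now take $\beta=\sum_{j\in J}b_j\rho_j(v)$. $\square$

**Lemma 3.3.** *For $w,w'\in W$, put $\Delta=\frac12\Psi(w)+\frac12\Psi(w')-\Psi(\frac{w+w'}2)$. Then*

$$\|w-w'\|_\Phi\le8\sqrt{\Lambda\Delta}+\frac{51}K. \tag{3.7}$$

*Proof.* Let $\bar w=(w+w')/2$, and write $|w_j-w_j'|=2\theta_j\bar w_j$ with $\theta_j\in[0,1]$. Put $b=\bar w^p$. Let $x$ attain the maximum in (2.2) for $\bar w$, and set $a_j=b_j\rho_j(x)$.

For $1<p<2$, the even coefficients of the binomial series are nonnegative, so

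$$\tfrac12(1+\theta)^p+\tfrac12(1-\theta)^p-1\ge\tfrac{p-1}2\theta^2\qquad(0\le\theta\le1).$$

Using the same $x$ to bound $\Psi(w)$ and $\Psi(w')$ from below, we get

$$\sum_ja_j\theta_j^2\le\frac{2\Delta}{p-1}=2\Delta\log(mK). \tag{3.8}$$

Fix $v\in\mathbb B$ and let $V(t)=\sum_{\theta_j>t}a_j$. Then $\int_0^12tV(t)\,dt=\sum_ja_j\theta_j^2$. We use $\|b\|_\Phi\le9$ for $t\le1/K$, and Lemma 3.2 with $J=\{j:\theta_j>t\}$ for $t>1/K$. By the Cauchy–Schwarz inequality and (3.8),

$$\begin{aligned}
\sum_j\theta_jb_j\rho_j(v)&=\int_0^1\sum_{\theta_j>t}b_j\rho_j(v)\,dt
\le\frac9K+\int_{1/K}^1\sqrt{2V(t)}\,dt\\
&\le\frac9K+\Big(\int_{1/K}^1\frac{dt}t\Big)^{1/2}\Big(\int_0^12tV(t)\,dt\Big)^{1/2}
\le\frac9K+\sqrt{2\Lambda\Delta}.
\end{aligned} \tag{3.9}$$

If $\bar w_j\ge1/(mK)$, then $\bar w_j^{p-1}\ge1/e$. Hence $\bar w_j\le e\,b_j+1/(mK)$ for every $j$. Since $\rho_j(v)\le1$, it follows that

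$$\sum_j|w_j-w_j'|\rho_j(v)\le2e\Big(\frac9K+\sqrt{2\Lambda\Delta}\Big)+\frac2K.$$

Taking the maximum over $v$ gives (3.7). $\square$

**Lemma 3.4.** *Let $f$ be $c$ or $q$. If its dictionary fits $f$, then*

$$\mathbb E\sum_{k=1}^K\|e_k^f\|^2\le4300\,\Lambda. \tag{3.10}$$

*Proof.* By (2.1), $\|S_kw\|\le\|w\|_\Phi$ for every weight vector $w$, of any signs. Since $e_k^f=g_k-g_0-S_kw^{(k)}$, we always have $\|e_k^f\|\le5$.

Suppose first that $W_{K+1}$ is nonempty. Let $\Delta_k$ be the quantity in Lemma 3.3 for the pair $w^{(k)},w^{(k+1)}$. Their midpoint belongs to $W_k$, where $w^{(k)}$ minimizes $\Psi$. Therefore

$$\Delta_k\le\tfrac12\big(\Psi(w^{(k+1)})-\Psi(w^{(k)})\big),\qquad\text{so}\qquad\sum_{k=1}^K\Delta_k\le21.$$

Because $w^{(k+1)}\in W_{k+1}$, Lemma 3.3 gives

$$\|e_k^f\|\le\frac1K+\|w^{(k+1)}-w^{(k)}\|_\Phi\le8\sqrt{\Lambda\Delta_k}+\frac{52}K.$$

Squaring and summing, we obtain $\sum_k\|e_k^f\|^2\le2688\Lambda+1803$.

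It remains to estimate the probability that $W_{K+1}$ is empty. With $\tilde f$ and $w^*$ as in the definition of fitting,

$$g_k-g_0-S_kw^*=\nabla(f-\tilde f)(\tilde x_k)-\nabla(f-\tilde f)(\tilde x_0).$$

Condition on the past and apply Lemma 2.2 and Markov's inequality. Each of the $K+1$ vectors $\nabla(f-\tilde f)(\tilde x_k)$ has norm above $1/(2K)$ with probability at most $6K^{-4}$. Thus $w^*\in W_{K+1}$ except with probability $6(K+1)K^{-4}\le1/K$. The exceptional event contributes at most $25$ to the expectation. Since $\Lambda>1.2$, this proves (3.10). $\square$

**Theorem 3.5.** *Assume (1.3), and let $K\ge3$. Suppose that $c\in\operatorname{cone}(\Phi_c)$ and $q\in\operatorname{cone}(\Phi_q)$ for known dictionaries of size at most $m$. More generally, it suffices that the dictionaries fit the normalized functions (3.1). Then the output of Algorithm 3.1, in the original variables, satisfies (1.4).*

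*Proof.* We work with the normalized problem. Let $x^*$ minimize $\operatorname{res}$ on $\mathbb B$, and put $u^*=(x^*,Ax^*)\in U$. For $\pi\in D$, the function $\mathcal L(u,\pi)=\langle\pi,\Theta(u)\rangle$ is convex in $u$. Write $\mathcal L^\delta(u,\pi)=\mathbb E\mathcal L(u+\xi,\pi)$, where $\xi$ is an independent copy of $\xi_0$. Then

$$\mathcal L^\delta(u^*,\pi)\le\operatorname{res}(x^*)+2/K.$$

Put $h_k=\nabla F_k(u_k)+e_k$. Given $\xi_0,\dots,\xi_{k-1}$, the models and the points $u_k,\pi_k$ are fixed. By (3.2), the conditional mean of $h_k$ is $\nabla_u\mathcal L^\delta(u_k,\pi_k)$. The conditional mean of $\mathcal L(\tilde u_k,\pi_k)$ is $\mathcal L^\delta(u_k,\pi_k)$. Convexity therefore yields

$$\mathbb E\sum_k\mathcal L(\tilde u_k,\pi_k)\le K\operatorname{res}(x^*)+2+\mathbb E\sum_k\langle h_k,u_k-u^*\rangle. \tag{3.11}$$

Apply Lemma 2.1 to (3.4) and (3.5). As $\|u^*\|^2\le2$, we have

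$$\sum_k\langle h_k,u_k-u^*\rangle\le\frac1\eta-\frac1{2\eta}\sum_k\|u_k-z_k\|^2+\frac\eta2\sum_k\|e_k\|^2. \tag{3.12}$$

Apply the same lemma to (3.3) and (3.5). For every $\pi\in D$, we have $\|\pi\|^2\le3$ and hence

$$\sum_k\big(\mathcal L(\tilde u_k,\pi)-\mathcal L(\tilde u_k,\pi_k)\big)\le\frac3{2\sigma}+\frac\sigma2\sum_k\|\Theta(\tilde u_k)-\Theta(\tilde u_{k-1})\|^2. \tag{3.13}$$

Set $u_0=0$ and $e_0=0$. The map $\Theta$ is $\sqrt3$-Lipschitz. Also $\|z_k-u_{k-1}\|\le\eta\|e_{k-1}\|$ by Lemma 2.1, and $\|\xi_k-\xi_{k-1}\|^2\le8/K^2$. Consequently,

$$\|\Theta(\tilde u_k)-\Theta(\tilde u_{k-1})\|^2\le9\big(\|u_k-z_k\|^2+\eta^2\|e_{k-1}\|^2+8/K^2\big).$$

Since $9\sigma=1/\eta$, the right side of (3.13) is at most

$$\frac{27\eta}2+\frac1{2\eta}\sum_k\|u_k-z_k\|^2+\frac\eta2\sum_k\|e_k\|^2+\frac4{\eta K}. \tag{3.14}$$

Let $(x',y')$ be the average of $\tilde u_1,\dots,\tilde u_K$. Then $\|x'-\bar x\|\le1/K$. By convexity and the Lipschitz bounds,

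$$\begin{aligned}
\max_{\pi\in D}\sum_k\mathcal L(\tilde u_k,\pi)&\ge K\big(c(x')_++q(y')_++\|Ax'-y'\|\big)\\
&\ge K\operatorname{res}(x')\ge K\operatorname{res}(\bar x)-2.
\end{aligned} \tag{3.15}$$

Combine (3.11)–(3.15). The terms $\|u_k-z_k\|^2$ cancel, and Lemma 3.4 gives $\mathbb E\sum_k\|e_k\|^2\le8600\Lambda$. Hence

$$K\big(\mathbb E\operatorname{res}(\bar x)-\operatorname{res}(x^*)\big)\le4+\frac{1+4/K}\eta+\eta\Big(\frac{27}2+8600\Lambda\Big)\le300\sqrt\Lambda.$$

Undoing (3.1) completes the proof. $\square$

We turn to the lower bound. It already holds with $q\equiv0$, in which case the operator plays no role.

**Theorem 3.6.** *Let $K\ge2$ and $m\ge K^{36}$. There is a dictionary $\Phi$ of size at most $m$, on a Euclidean space, with the following property. Suppose that the oracle returns the value and the subgradient of least norm. For every randomized method that knows $\Phi$ and makes at most $K$ calls, there is a nonnegative $1$-Lipschitz $c\in\operatorname{cone}(\Phi)$, with a zero in $\mathbb B$, for which the output satisfies*

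$$\mathbb E\,c(\bar x)\ge\frac1{400}\min\Big\{\frac1K\sqrt{\frac{\log m}{\log K}},\ \frac1{\sqrt K}\Big\}. \tag{3.16}$$

*Proof.* Set

$$s=\min\Big\{K,\Big\lfloor\frac{\log m}{36\log K}\Big\rfloor\Big\},\qquad n=\Big\lceil\frac{K+1}s\Big\rceil,\qquad T=ns,$$

so that $K+1\le T\le2K$. Also put $a=T^{-1/2}$, $\kappa=a/(8T)$ and $L=512T^4$.

A point $x$ consists of rows $x^1,\dots,x^T\in\mathbb R^L$. Choose $t_1,\dots,t_T$ independently and uniformly from $\{1,\dots,L\}$. Write $X_l=x^l_{t_l}$ and $X_0=a$.

For $1\le i\le n$, let $I_i=\{(i-1)s+1,\dots,is\}$. Let $r_i(x)$ be the largest norm among the rows with indices in $I_i\cup\{(i-1)s\}$, omitting index $0$. Define

$$\psi_l(x)=X_{(i-1)s}-X_l-3\kappa\big(l-(i-1)s\big)\qquad(l\in I_i),$$

$$\phi_i(x)=\max\Big\{0,\ 4r_i(x)-4a,\ \max_{l\in I_i}\psi_l(x)\Big\},\qquad c=\frac1{4\sqrt{2n}}\sum_{i=1}^n\phi_i.$$

Let $\Phi$ consist of all possible functions $\phi_i$. There are at most $nL^{s+1}\le K^{2+17(s+1)}\le K^{36s}\le m$ of them.

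Each $\phi_i$ is $4$-Lipschitz in the rows that it involves, and each row occurs in at most two terms. Hence $c$ is $1$-Lipschitz. It vanishes at the unit vector whose entries $x^l_{t_l}$ all equal $a$.

Say that $x$ *hits* row $l$ if $\|x^l\|\le2a$ and $|X_l|\ge\kappa$. Let $c_k$ be obtained from $c$ by deleting all $\psi_l$ with $l>k$. It depends only on $t_1,\dots,t_k$.

We claim that if $x$ hits no row $l\ge k$, then $c=c_k$ near $x$. Indeed, let $l>k$ with $l\in I_i$. There are three cases.

- If $r_i(x)>2a$, then $\psi_l(x)\le2r_i(x)<4r_i(x)-4a$.
- If $r_i(x)\le2a$ and $k\in I_i$, then $\psi_l(x)-\psi_k(x)<2\kappa-3\kappa<0$.
- If $r_i(x)\le2a$ and $k\notin I_i$, then $(i-1)s\ge k$, and so $\psi_l(x)<2\kappa-3\kappa<0$.

In each case $\psi_l$ lies strictly below a retained piece, which proves the claim.

We may assume that the method makes exactly $K$ calls. Run it with the $k$-th query answered for $c_k$, and regard its output as query $K+1$. The $k$-th query is then independent of $t_k,\dots,t_T$. A row of norm at most $2a$ has at most $4a^2/\kappa^2=256T^2$ entries of modulus at least $\kappa$. A union bound over at most $T^2$ pairs shows that, with probability at least $1/2$, the $k$-th query hits no row $l\ge k$ for every $k\le K+1$. By the claim, on this event the run coincides with the run for $c$.

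On the same event, $\bar x$ does not hit row $T$. If $\|\bar x^T\|>2a$, then $\phi_n(\bar x)>4a$. Otherwise $X_T<\kappa$, and

$$\sum_i\phi_i(\bar x)\ge\sum_i\psi_{is}(\bar x)=a-X_T-3\kappa T\ge a/2.$$

Averaging over the $t_l$ and the randomness of the method, we obtain

$$\mathbb E\,c(\bar x)\ge\frac a{16\sqrt{2n}}\ge\frac{\sqrt s}{46K}. \tag{3.17}$$

Some fixed choice of the $t_l$ satisfies the same bound. Finally, $s\ge\min\{K,\log m/(72\log K)\}$, which gives (3.16). $\square$

**Remark 3.7.** The projected subgradient method always gives error $O(GR/\sqrt K)$. Together with Theorems 3.5 and 3.6, this shows that for $m\ge K^{36}$ the optimal error, over all dictionaries and dimensions, is

$$GR\min\Big\{\frac{\sqrt{\log m}}K,\ \frac1{\sqrt K}\Big\}$$

up to a factor $O(\sqrt{\log K})$ in either direction. The classical rate is thus forced only when $\log m$ is about as large as $K$.

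**Remark 3.8.** Theorem 3.5 does not require the **(SFP)** to be consistent. Taking $q\equiv0$ and adding a constant to $c$, it also gives the same rate for minimizing any Lipschitz member of $\operatorname{cone}(\Phi)$ over a ball.

**Remark 3.9.** Unlike Algorithm 1.1, our method needs the bounds (1.3) and the radius $R$. Its subproblems are convex, but they may cost far more than half-space projections. The gain is in the number of oracle calls.

## 4. Applications to signal recovery

In signal recovery, $C$ expresses sparsity or regularity, and a typical choice is $q(y)=\|y-y_{\rm obs}\|-\varepsilon$. A known Lipschitz function such as this one needs a dictionary with only one member. We now treat level functions whose terms are unknown.

Let $\mathcal R_\omega$ be the class of functions

$$f(x)=\ell(x)+\int\big(|\langle a,x\rangle-b|-|b|\big)\,d\mu(a,b). \tag{4.1}$$

Here $\ell$ is affine, and $\mu$ is a finite positive measure on pairs in which $b\in\mathbb R$ and $a$ is a unit vector with at most $\omega$ nonzero entries.

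This class contains every finite sum of terms of the following two kinds, each involving at most $\omega$ variables.

- Terms $\varphi(\langle a,x\rangle)$ with $\varphi$ convex and Lipschitz, since $\varphi(t)=\text{affine}+\frac12\int(|t-b|-|b|)\,d\varphi'(b)$.
- Euclidean norms of affine maps, since a Euclidean norm is a constant multiple of the spherical average of $|\langle\theta,\cdot\rangle|$.

Examples are weighted $\ell_1$ norms ($\omega=1$), total variation on any weighted graph ($\omega=2$) and isotropic total variation of images ($\omega=3$). Overlapping group norms with groups of size at most $\omega$, and $\|Bx-b\|_1$ with $\omega$-sparse rows, are also covered. A variable may occur in arbitrarily many terms.

**Theorem 4.1.** *Assume (1.3), and let $K\ge3$. Suppose that each of $c,q$ either is a known convex Lipschitz function or belongs to $\mathcal R_\omega$, with $\omega$ known. Algorithm 3.1, with dictionaries that use no further information about the unknown functions, returns $\bar x$ such that*

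$$\mathbb E\operatorname{res}(\bar x)\le\min_{\|x-x_0\|\le R}\operatorname{res}(x)+C_0\sqrt{\omega\log(Kd)\log K}\,\frac{GR}K, \tag{4.2}$$

*where $C_0$ is an absolute constant.*

*Proof.* The class $\mathcal R_\omega$ is preserved by (3.1). Let $f$ be a normalized function of the form (4.1). Since

$$2\int|\langle a,v\rangle|\,d\mu=\rho_f(v)\le2\|v\|, \tag{4.3}$$

we have $\int|a_i|\,d\mu\le1$ for each coordinate $i$. As $\|a\|_1\ge1$, the total mass of $\mu$ is at most $d$.

Put $\epsilon=\gamma/(3d)$. Choose an $\epsilon$-net of the $\omega$-sparse unit vectors, consisting of such vectors, with at most $(3d/\epsilon)^\omega$ members. Choose also an $\epsilon$-net of $[-2,2]$ with at most $5/\epsilon$ members. Let $\Phi$ consist of the functions $\frac12|\langle a',x\rangle-b'|$ with $a'$ and $b'$ in these nets. Then $\log m=O(\omega\log(Kd))$.

In (4.1), the terms with $|b|>2$ are affine on $2\mathbb B$, so we absorb them into $\ell$. In each remaining term, replace $|\langle a,x\rangle-b|$ by the corresponding expression with nearby net points. This changes $f$ by at most $3\epsilon d=\gamma$ on $2\mathbb B$. By (4.3), the resulting weights satisfy $\|w^*\|_\Phi\le2(1+\epsilon d)\le3$.

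Thus $\Phi$ fits $f$, and Theorem 3.5 applies. $\square$

For $\omega=2$, the rate is optimal up to logarithms among methods with bounded queries. Algorithm 3.1 is such a method, since its normalized queries lie in $2\mathbb B$.

**Proposition 4.2.** *Let $K\ge2$ and $\varrho\ge1$. In some dimension $O(\varrho^2K^6)$, consider any randomized method that makes at most $K$ calls to the oracle of Theorem 3.6, with queries and output in $\varrho\mathbb B$. There is a nonnegative $1$-Lipschitz $c\in\mathcal R_2$, with a zero in $\mathbb B$, such that $\mathbb E\,c(\bar x)\ge1/(46K)$.*

*Proof.* Repeat the proof of Theorem 3.6 with $s=1$, and delete the pieces $4r_i-4a$. Then $\phi_i=(X_{i-1}-X_i-3\kappa)_+\in\mathcal R_2$.

Say now that $x$ hits row $l$ if $|X_l|\ge\kappa$. A query has at most $\varrho^2/\kappa^2=64\varrho^2T^3$ entries of modulus at least $\kappa$. With $L=\lceil128\varrho^2T^5\rceil$, the union bound is again at most $1/2$. The rest of the proof of (3.17) is unchanged. $\square$

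The improvement carries over to linear convergence under an error bound. For subgradient projections, the classical estimate is $O(\chi^2\log(R/\varepsilon))$ calls [16], with $\chi$ as below.

**Corollary 4.3.** *In the setting of Theorem 4.1, let the solution set $S$ be nonempty, with $\operatorname{dist}(x_0,S)\le R$. Suppose that, for a known $\chi\ge2$,*

$$\operatorname{dist}(x,S)\le\chi\operatorname{res}(x)/G\qquad\text{for all }x.$$

*For $0<\varepsilon\le R/2$, a point within distance $\varepsilon$ of $S$ can be found with an expected number of oracle calls*

$$O\Big(\chi\sqrt\omega\,\log(\chi\omega d)\,\log(R/\varepsilon)\Big).$$

*Proof.* Choose $K=O(\chi\sqrt\omega\log(\chi\omega d))$ so that the last term of (4.2) is at most $GR/(4\chi)$. By Markov's inequality, $\operatorname{res}(\bar x)\le GR/(2\chi)$ with probability at least $1/2$. This condition can be checked with one more call to each oracle, so we repeat the run until it holds.

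Then $\operatorname{dist}(\bar x,S)\le R/2$, and we restart from $\bar x$ with radius $R/2$. Each halving takes at most two runs in expectation. $\square$

**Remark 4.4.** In Theorem 4.1, the norm $\|\cdot\|_\Phi$ can be replaced by an explicit one. Use $\bar\rho_j(v)=\sum_i|a_{ji}||v_i|$ in place of $\rho_j(v)=|\langle a_j,v\rangle|$. These are normalized seminorms satisfying (2.1), which is all that Lemmas 3.2–3.4 require. The new norm of $w$ is the Euclidean norm of $(\sum_j|w_j||a_{ji}|)_i$.

Averaging over random sign changes of the coordinates of $v$ shows that the new norm is at most $\omega\|w\|_\Phi$. Hence (4.2) holds with $G$ replaced by $\omega G$. All subproblems are then explicit convex programs with $(Kd)^{O(\omega)}$ variables.

## 5. Conclusions

For Lipschitz level functions generated by a known dictionary, we have determined the worst-case subgradient complexity of the **(SFP)** up to logarithms of the number of calls, in the range $m\ge K^{36}$. The optimal error passes from order $1/K$ to order $K^{-1/2}$ as $\log m$ grows. For sparse $\ell_1$-type and total variation constraints, values and subgradients alone give, up to logarithms, the rate obtained by smoothing methods that know the terms.

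We have not determined the exact logarithmic factors, and we report no numerical experiments. We also do not know whether the same rate can be reached with iterations as cheap as those of Algorithm 1.1.
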